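# THE CRITICAL NORMALIZATION GAIN OF THE HIERARCHIC BIGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

The hierarchic bigradient algorithm orthonormalizes its $m$ weight vectors by the step $W\mapsto W+\gamma W\,\mathrm{upper}[I-W^TW]$. We ask how large the constant gain $\gamma\in(0,1)$ may be. For the symmetric version of the step, the answer does not depend on $m$. For the hierarchic version, we prove that there is a sharp threshold at $\gamma\sim\pi^4/(2\ln^2m)$ as $m\to\infty$. Below it, all trajectories starting with spectral norm at most one are bounded, and those of full rank converge to the Gram-Schmidt basis. Above it, open sets of arbitrarily small initial weights diverge. Boundedness and divergence both persist when a sufficiently small learning term is added. For a fixed gain, we also show that the basin around the orthonormal frames has radius of exact order $1/\ln m$.

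## 1. Introduction

The bigradient algorithm of Wang and Karhunen [14] estimates principal or minor components, or their robust counterparts, by adding two terms to the weight matrix. A Hebbian or anti-Hebbian term learns from the data, and a normalization term with its own gain $\gamma$ restores orthonormality. The normalization comes in a symmetric and a hierarchic form. The latter orthogonalizes each neuron against its predecessors only.

The analysis in Ref. 14 concerns an averaged differential equation, and leaves the boundedness of the discrete algorithm aside. In the simulations, however, $\gamma$ is a large constant, 0.5 or 0.9, and there are at most three neurons. This suggests a question which we have not seen raised: *how many neurons can a given normalization gain support?*

The symmetric step is well understood. For $\gamma=1/2$ it is the Newton-Schulz iteration studied by Kovarik [10] and by Björck and Bowie [6], and it has recently been used in optimization under orthogonality constraints [1]. Its behavior is independent of the dimension.

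Less is known about hierarchic rules. Discrete-time analyses exist for the single Hebbian neuron [15], and for Sanger's Generalized Hebbian Algorithm (GHA) [13] with adaptive rates [12]. The closest constant-gain result known to us is due to Gang and Bajwa [8]. They give boundedness conditions for deflated and distributed batch versions of GHA, with gains of order $1/m$ and a general covariance matrix. For white data, batch GHA coincides with the step studied here.

Another relevant line of work concerns the operator *upper* itself. Its norm grows logarithmically with the dimension [2, 11], and this affects the sensitivity of the Cholesky factorization [7]. Such bounds concern a single application of the operator. They do not show whether its repeated use leads to instability.

In this paper, we show that it does, and we locate the transition. For small $\gamma$, the largest number of neurons for which all initial weights of norm at most one are safe is

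$$\exp\Big[(1+o(1))\,\frac{\pi^2}{\sqrt{2\gamma}}\Big].$$

The next section describes the two normalization steps. Section 3 states the results, Sec. 4 gives examples, and Sec. 5 concludes. The proofs are in Appendix A.

## 2. The Normalization Step

### 2.1. *The algorithm*

Let $W_k$ be a real $n\times m$ matrix, $2\le m\le n$, and let $0<\gamma<1$. The hierarchic algorithm, Eq. (21) of Ref. 14, is

$$W_{k+1}=\Psi(W_k)+E_k,\qquad \Psi(W)=W+\gamma W\,\mathrm{upper}[I-W^TW].\tag{1}$$

The operator *upper* retains the diagonal and the entries above it, and $E_k=\alpha_k\mathbf x_k\,g(\mathbf x_k^TW_k)$ is the learning term. We write $\|\cdot\|$ for the spectral norm of a matrix and the supremum norm of a function. The singular values are $s_1\ge s_2\ge\cdots$.

The only property of the learning term that we use is

$$\|E_k\|\le\delta\gamma\,(1+\|W_k\|)\quad\text{for all }k.\tag{2}$$

For bounded inputs and $|g(t)|\le c(1+|t|)$, this holds whenever $\sup_k|\alpha_k|$ is small enough. The sign of $\alpha_k$ is immaterial, so both PCA and MCA are covered. An *orbit* is a trajectory with $E_k\equiv0$. It *diverges* if $\|W_k\|\to\infty$.

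### 2.2. *The symmetric case*

Without *upper*, each singular value evolves separately by $s\mapsto s[1+\gamma(1-s^2)]$. For $\gamma\le1/2$, for example, every $s\in(0,1]$ increases to one. The number of neurons plays no role.

### 2.3. *The hierarchic case*

Put $G=W^TW$, $U=\mathrm{upper}[I-G]$ and $F=I+\gamma U$, so that $\Psi(W)=WF$. Then

$$U+U^T=2I-G-\mathrm{diag}\,G.\tag{3}$$

Hence, with $P=WW^T$ and in the positive semidefinite order,

$$\Psi(W)\Psi(W)^T\le(1+2\gamma)P-\gamma P^2+\gamma^2(WU)(WU)^T.\tag{4}$$

The last term is absent from the differential equation, whose solutions are therefore bounded for every $m$. In the discrete algorithm it matters, because $\|U\|$ can be of order $\ln m$ even when $\|W\|\le1$.

## 3. The Critical Gain

Throughout, $x_c=\pi^2/\sqrt2$.

### 3.1. *Small gains*

**Theorem 1**

*For each $\varepsilon\in(0,1)$ there are $\gamma_0,\delta,M>0$, depending only on $\varepsilon$, with the following property. Assume that $\gamma\le\gamma_0$, that $\sqrt\gamma\ln m\le(1-\varepsilon)x_c$, and that $\|W_0\|\le1$. Then every trajectory satisfying Eq. (2) has $\|W_k\|^2\le M$ for all $k$. If $E_k\equiv0$ and $W_0$ has rank $m$, then $W_k$ converges to the Gram-Schmidt orthonormalization of $W_0$.*

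It is not enough to track $\|W_k\|$. Inserting the worst-case value of $\|U\|$ into Eq. (4) gives only $\gamma\ln^2m<\pi^2/2$ asymptotically, which misses the threshold by a factor $\pi^2$. The proof controls all the singular values together.

### 3.2. *Large gains*

**Theorem 2**

*For each $\varepsilon>0$ there is $\gamma_0>0$ with the following property. Assume that $\gamma\le\gamma_0$ and $\sqrt\gamma\ln m\ge(1+\varepsilon)x_c$. Then every neighborhood of the zero matrix contains a nonempty open set $\mathcal O$ such that, for some $\delta>0$, every trajectory starting in $\mathcal O$ and satisfying Eq. (2) has $\|W_k\|\to\infty$.*

Thus small initial weights and small learning parameters cannot by themselves guarantee boundedness.

### 3.3. *Fixed gains*

**Theorem 3**

*(a) For each $\gamma\in(0,1)$ there is $c(\gamma)>0$ such that, if $\|I-W_0^TW_0\|\le c(\gamma)/\ln m$, the orbit converges to the Gram-Schmidt orthonormalization of $W_0$.*

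*(b) There is an absolute constant $C$ such that, if $\gamma\in(0,1)$ and $\gamma^{3/2}\ln m\ge C$, some $W_0$ with $\|W_0\|\le1$ and $\|I-W_0^TW_0\|\le C\gamma^{-3/2}/\ln m$ has a divergent orbit.*

Theorem 3(b), together with Lemma 1(c) of Appendix A, covers the gains that are too large for Theorem 2. We therefore obtain the following answer to our question.

**Corollary**

*Let $\gamma_m=\pi^4/(2\ln^2m)$, fix $\varepsilon\in(0,1)$, and let $m$ be sufficiently large. If $\gamma\le(1-\varepsilon)\gamma_m$, the conclusions of Theorem 1 hold. If $(1+\varepsilon)\gamma_m\le\gamma<1$, the conclusion of Theorem 2 holds.*

## 4. Examples

The divergent examples have Toeplitz Gram matrices. In terms of $A=\gamma G/2$, the normalization step is

$$A\mapsto F^*AF,\qquad F=(1+\gamma)I-2\,\mathrm{upper}\,A.\tag{5}$$

We may use complex Hermitian $A\ge0$ of order $r$, provided that $m\ge2r$. Indeed, replacing each complex entry by its real $2\times2$ block preserves products, adjoints and norms. It also commutes with *upper* on matrices with real diagonal. Any further columns of $W$ have no influence on the first $2r$. By Lemma 1(a), the orbit diverges once $\|A\|>2+\gamma$.

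For a function $b$ on the circle, let $\langle b\rangle$ be its mean and $\tilde b$ its conjugate function. Let $T_r(b)$ be the $r\times r$ matrix with entries $\hat b(j-i)$. If $A$ is a doubly infinite Toeplitz matrix with real symbol $b$, then $F$ has the symbol $f=1+\gamma-\langle b\rangle-b-i\tilde b$. The step (5) then replaces $b$ by

$$\mathcal S(b)=b\,\big[(1+\gamma-\langle b\rangle-b)^2+\tilde b^{\,2}\big].\tag{6}$$

The Fejér means of a real function $b$ are Rayleigh quotients of $T_r(b)$. Their standard error bound [16] gives

$$\|T_r(b)\|\ge\|b\|-C\,\mathrm{Lip}(b)\,\frac{\ln r}{r}.\tag{7}$$

**Example 1**

We prove Theorem 3(b) using the sawtooth function, the classical test case for triangular truncation [5]. Put $d=\lfloor(m/2)^{1/3}\rfloor$, $r=d^3$ and $\kappa=8\gamma^{-3/2}/\ln d$. If the constant in the theorem is large enough, $d$ is large and $\kappa\le1/4$. Take $A_0=T_r(b)$ with

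$$b(\theta)=\frac\gamma2\Big(1-2\kappa+\kappa\sum_{j=1}^d\frac{\sin j\theta}{j}\Big).$$

The sum is bounded by 2 in modulus, so $(1-4\kappa)I\le G_0\le I$. Any remaining columns of $W_0$ are taken orthonormal and orthogonal to the first $2r$.

Now $b(0)\ge\gamma/4$ and $4\gamma^{-1/2}\le|\tilde b(0)|=\|\tilde b\|\le8\gamma^{-1/2}$. Hence $\mathcal S(b)(0)\ge4$ and $\|\mathcal S(b)\|\le34$. By Bernstein's inequality, $\mathrm{Lip}(\mathcal S(b))=O(d)$.

Since $F$ has bandwidth $d$, the matrix $A_1$ agrees with $T_r(\mathcal S(b))$ on the indices exceeding $d$. Equation (7) gives $\|A_1\|>3$, and the orbit diverges.

**Example 2**

The following heuristic explains the constant. Let $b$ vanish on one side of $\theta=0$. On the other side, write $b=\gamma u(x)$ with $x=\sqrt\gamma\ln(1/\theta)$. Then $|\tilde b|\approx\sqrt\gamma\,H$, where $H(x)=\pi^{-1}\int_0^xu$, and Eq. (6) multiplies $u$ by about $1+\gamma(2-2u+H^2)$.

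An equilibrium thus requires $H'=(2+H^2)/(2\pi)$. This equation blows up at $x=x_c$. A matrix of order $m$ resolves angles down to about $1/m$, that is, the range $x\le\sqrt\gamma\ln m$. Appendix A makes both directions of this argument rigorous.

**Example 3**

Batch GHA for a covariance matrix $\Sigma$ is $W\mapsto W+\gamma(\Sigma W-W\,\mathrm{upper}[W^T\Sigma W])$. For $\Sigma=I$ this is $\Psi$. In this special case, the Corollary replaces sufficient gains of order $1/m$ by an asymptotically exact threshold. It also shows that no boundedness theorem covering all $\|\Sigma\|\le1$ and $\|W_0\|\le1$ can allow asymptotically larger gains.

## 5. Conclusions

Unlike symmetric normalization, hierarchic normalization has no gain that is safe for all network sizes. The critical gain is asymptotic to $\pi^4/(2\ln^2m)$, and the averaged differential equation gives no sign of this restriction.

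The results are asymptotic and concern worst-case initial weights. They do not determine the threshold for small networks or for random initialization. With the learning term present, we have established boundedness and divergence, but not convergence to eigenvectors.

## Appendix A

We use the Ky Fan, Horn and von Neumann inequalities for eigenvalues and singular values [4], and basic facts on Fejér means and conjugate functions [16].

**Lemma 1**

*(a) If $\gamma\|W\|^2>4+2\gamma$, the orbit of $W$ diverges.*

*(b) Every $W$ with $\|W\|<1$ lies on the orbits of matrices of arbitrarily small norm.*

*(c) If some $W$ with $\|W\|\le1$ has a divergent orbit, the conclusion of Theorem 2 holds.*

*Proof.* Let $v$ be a unit eigenvector of $G$ for $\lambda=\|W\|^2$, and put $q=v^TFv$. Since $v^TW^T\Psi(W)v=\lambda q$, Eq. (3) gives

$$\|\Psi(W)\|\ge|q|\,\|W\|,\qquad 1+\gamma-\gamma\lambda\le q\le1+\gamma-\gamma\lambda/2.\tag{8}$$

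The upper bound on $q$ proves (a).

On the sphere $\|W\|=\varrho<1$, the lower bound gives $\|\Psi(W)\|\ge\varrho'=\varrho[1+\gamma(1-\varrho^2)]$. Letting the gain decrease to zero deforms $\Psi$ into the identity without creating a zero on this sphere. By Brouwer degree, the image of the open ball of radius $\varrho$ contains the open ball of radius $\varrho'$. Iterating this from any small $\varrho$ proves (b).

By (a), divergence is an open condition. So in (c) we may assume $\|W\|<1$, and (b) provides an arbitrarily small $V$ with a divergent orbit. Fix $k$ with $\gamma\|\Psi^k(V)\|^2>14$. By continuity, $\gamma\|W_k\|^2>14$ for all $W_0$ near $V$ and all small $\delta$. From then on, Eqs. (2) and (8) show that the norm at least triples at each step. ∎

**Lemma 2**

*If $G\ge0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, then*

$$s_j(\mathrm{upper}\,G)\le2\lambda_1+\frac1{2\pi}\sum_{i>j}\frac{\lambda_i}{i}.$$

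The eigenvalue count below is a finite-dimensional form of the determinant method in the theory of Volterra operators [9].

*Proof.* Define $(\mathcal TG)_{pq}=-i\,\mathrm{sgn}(q-p)\,G_{pq}$. Then $\mathcal TG$ is Hermitian, and $2\,\mathrm{upper}\,G=G+\mathrm{diag}\,G+i\mathcal TG$.

Let $Q$ be an orthogonal projection of rank $j$. Let $B=\pm\mathcal TQ$ have eigenvalues $\beta_1\ge\beta_2\ge\cdots$. For $s>0$ outside the spectrum of $B$, put $M_t=sI-B+itQ$, $0\le t\le1$. Then

$$\det M_t=\det M_0\prod_{l=1}^j(1+it\kappa_l)$$

with real $\kappa_l$. The eigenvalues of $M_t$ are thus nonzero, and they lie in the closed upper half-plane. The sum $\Theta(t)$ of their arguments is continuous, and $|\Theta(1)-\Theta(0)|\le j\pi/2$.

Now $\Theta(0)=\pi\,\#\{i:\beta_i>s\}$. The matrix $M_1$ is triangular with diagonal entries $s+iQ_{pp}$, so $\Theta(1)\le j/s$. It follows that $\beta_i\le j/[\pi(i-j/2)]$ for $i>j$. Also $\sum_{i\le j}|\beta_i|\le\sqrt j\,\|B\|_F\le j$. Using $(i-j/2)^{-1}\le i^{-1}+ji^{-2}$, we get

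$$\frac1j\,\mathrm{tr}(GB)\le\frac1j\sum_i\lambda_i\beta_i\le\Big(1+\frac1\pi\Big)\lambda_1+\frac1\pi\sum_{i>j}\frac{\lambda_i}i.$$

Since $\mathrm{tr}(Q\,\mathcal TG)=-\mathrm{tr}(G\,\mathcal TQ)$, the right side bounds the $j$th largest eigenvalue of both $\mathcal TG$ and $-\mathcal TG$. It therefore bounds $s_{2j-1}(\mathcal TG)$. Replacing $j$ by $\lceil j/2\rceil$ adds at most $\lambda_1(\ln2)/\pi$, so

$$s_j(\mathcal TG)\le2\lambda_1+\frac1\pi\sum_{i>j}\frac{\lambda_i}i.$$

The lemma follows because $\|G+\mathrm{diag}\,G\|\le2\lambda_1$. ∎

### Proof of Theorem 1

Put $a=\sqrt2/(1-\varepsilon/2)$. On $0\le x\le(1-\varepsilon)x_c$, define

$$h(x)=a\tan\frac{ax}{2\pi},\qquad\phi=a^2+h^2=2\pi h'.$$

These functions are smooth and increasing on this interval. Let $M=\max\phi$ and $x_j=\sqrt\gamma\ln(m/j)$. We take $\gamma_0M\le1/4$. In this proof, $C$ depends only on $\varepsilon$.

We show by induction on $k$ that the eigenvalues of $W_k^TW_k$ satisfy

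$$\frac1j\sum_{i\le j}\lambda_i\le\phi(x_j),\qquad j=1,\dots,m.\tag{9}$$

This holds initially. Assuming it, we have $\lambda_i\le\phi(x_i)\le M$. Lemma 2 and comparison with an integral give

$$\sqrt\gamma\,s_j(U)\le C\sqrt\gamma+\frac{\sqrt\gamma}{2\pi}\sum_{i>j}\frac{\phi(x_i)}i\le h(x_j)+C\sqrt\gamma.$$

The function $\lambda\mapsto(1+2\gamma)\lambda-\gamma\lambda^2$ is increasing and concave on $[0,M]$. Apply the inequalities of Ky Fan, Horn and Jensen to Eq. (4). The squared singular values $\lambda_i'$ of $\Psi(W_k)$ then satisfy

$$\frac1j\sum_{i\le j}\lambda_i'\le(1+2\gamma)\phi(x_j)-\gamma\phi(x_j)^2+\frac\gamma j\sum_{i\le j}\phi(x_i)h(x_i)^2+C\gamma^{3/2}.$$

The function $\phi h^2$ is Lipschitz, and $j^{-1}\sum_{i\le j}(x_i-x_j)\le\sqrt\gamma$. The right side is therefore at most

$$\phi(x_j)-\gamma(a^2-2)\phi(x_j)+C\gamma^{3/2}.$$

Adding $E_k$ raises each squared singular value by at most $C\delta\gamma$. Since $a^2>2$, Eq. (9) is preserved when $\gamma_0$ and $\delta$ are small. The case $j=1$ gives the required bound.

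Now let $E_k\equiv0$, and let $W_0=QR_0$ be the Gram-Schmidt factorization. The diagonal entries of each $F$ lie in $[3/4,1+\gamma]$. Hence $W_k=QR_k$, where $R_k$ is upper triangular with positive diagonal.

Assume inductively that the leading block $S_k$ of order $j-1$ of $R_k$ tends to $I$. Write the first $j$ entries of column $j$ as $(v_k,r_k)$, and put $q_k=1+\gamma(1-\|v_k\|^2-r_k^2)$. Then

$$r_{k+1}=q_kr_k,\qquad\frac{v_{k+1}}{r_{k+1}}=\Big(I-\frac\gamma{q_k}S_kS_k^T\Big)\frac{v_k}{r_k}.$$

The matrix factor eventually has norm at most $1-\gamma/2$. As $r_k$ is bounded, $v_k\to0$. Thus $r_{k+1}=r_k[1+\gamma(1-r_k^2)+o(1)]$. The limiting scalar map is increasing on $[0,\sqrt M]$ and moves every positive point towards one. Hence $r_k\to1$, which completes the induction. ∎

### Proof of Theorem 2

We first construct a symbol that blows up, and then pass to finite matrices. Fix $0<\eta<1/4$ and put $L=(x_c+\eta)/\sqrt\gamma$. The letter $C$ now denotes absolute constants. The symbols $O$ and $o$ refer to $\gamma\to0$, and may depend on $\eta$ and on parameters chosen from it.

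**Lemma 3**

*For small $\gamma$, there are a function $b_0$ with $0\le b_0\le\gamma/4$ and $\mathrm{Lip}(b_0)\le e^L/\gamma$, and an integer $K^*=O(1/\gamma)$, such that the iterates $b_k=\mathcal S^k(b_0)$ satisfy:*

1. *$\|b_{K^*}\|\ge3$.*
2. *For $k\le K^*$, we have $\|b_k\|+\|\tilde b_k\|\le\gamma^{-O(1)}$ and $\|db_k/d\theta\|_2\le e^L$.*
3. *With $\nu_k=\|b_k\|+\gamma$ and $\Gamma_k=1+\nu_k+\nu_k^2+\|\tilde b_k\|^2+L\nu_k\|\tilde b_k\|$, we have $\sum_{k<K^*}\ln\Gamma_k=o(L)$.*

*Proof.* **Step 1: logarithmic coordinates.** Define $t\in\mathbb R$ by $\tan(\theta/2)=\gamma e^{-t}$. All the $b_k$ will be nonnegative and supported in $0\le t\le L$. In particular, $\langle b_k\rangle\le\gamma\|b_k\|$. Put

$$z_k(t)=\frac1\pi\int_{-\infty}^tb_k,\qquad Y_k=z_k(\infty),\qquad D_k=\|b_k\|_{L^2(dt)}+\|\partial_tb_k\|_{L^2(dt)}.$$

With $\xi=\tan(\theta/2)$, and $\zeta$ the same coordinate for the integration variable,

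$$\tilde b=\frac1\pi\,\mathrm{p.v.}\!\int b\,\Big(\frac1{\xi-\zeta}+\frac\zeta{1+\zeta^2}\Big)d\zeta.$$

For $\xi\le0$, this gives $|\tilde b_k|\le Y_k+\|b_k\|$. For $\xi>0$, it gives $\tilde b_k=-z_k-\mathcal Kb_k+c_k$, where the constant $c_k$ satisfies $|c_k|\le\|b_k\|$ and

$$\mathcal Kb(t)=\frac1\pi\int_0^\infty\frac{b(t-s)-b(t+s)}{e^s-1}\,ds.$$

The Fourier multiplier of $\mathcal K$ is $-i[\coth\pi\omega-1/(\pi\omega)]$, which has modulus at most one. Hence $\|\partial_t\tilde b_k\|_2\le D_k$. Differentiating Eq. (6), we obtain

$$D_{k+1}\le D_k\,(1+\nu_k+\nu_k^2+\|\tilde b_k\|^2)^C.\tag{10}$$

Let $N=\ln^2(1/\gamma)$, and suppose that $D_k\le e^N$. Split the integral defining $\mathcal K$ at $s=e^{-4N}$, and use $|b_k(t-s)-b_k(t+s)|\le\sqrt{2s}\,D_k$ on the first part. This yields

$$|\tilde b_k(t)+z_k(t)|\le CN\nu_k,\qquad\|\tilde b_k\|\le Y_k+CN\nu_k.\tag{11}$$

Consequently,

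$$b_{k+1}=b_k\,(1+2\gamma-2b_k+z_k^2+e_k),\qquad\|e_k\|\le CN^2\nu_k(\nu_k+Y_k).\tag{12}$$

**Step 2: the initial function.** Consider the equation

$$\partial_\tau u=u(2-2u+H^2),\qquad H(\tau,x)=\frac1\pi\int_0^xu(\tau,x')\,dx'.\tag{13}$$

On $x<x_c$ it has the equilibrium

$$H^*(x)=\sqrt2\tan\frac{x}{\sqrt2\,\pi},\qquad u^*=1+(H^*)^2/2.$$

Let $\Lambda\ge1$ be a large constant, to be fixed in Step 4. Choose $x_1<x_c$ with $H^*(x_1)=2\Lambda$. Solve Eq. (13) on $[0,x_1]$ with $u(0,x)=\frac14\sin(\pi x/x_1)$.

For small steps, the Euler map of Eq. (13) preserves order on $0\le u\le u^*$. It fixes $u^*$, and it does not decrease the initial function. Therefore $u$ increases with $\tau$ and stays below $u^*$. Its limit is positive on $(0,x_1)$ and satisfies $2u=2+H^2$ there, so it equals $u^*$. We can thus choose $\tau_0$ with $H(\tau,x_1)\ge3\Lambda/2$ for all $\tau\ge\tau_0$.

Put $t_1=x_1/\sqrt\gamma$ and $\ell=\eta/\sqrt\gamma$. We call $[0,t_1]$ the outer interval and $J=[t_1,t_1+\ell]$ the inner interval. Define

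$$b_0(t)=\gamma\,u(0,\sqrt\gamma\,t)\ \text{ on }[0,t_1],\qquad b_0(t)=\sigma\gamma(1-v)v^3\ \text{ on }J,$$

where $v=(t_1+\ell-t)/\ell$, and let $b_0=0$ elsewhere. The constant $\sigma\in(0,1/4]$ is chosen so that

$$\sigma\eta\,e^{(2+25\Lambda^2)(\tau_0+1)}\le\frac1{\Lambda(\tau_0+1)}.\tag{14}$$

For small $\gamma$ we have $|\partial_tb_0|\le1$ and $D_0\le1$. Since $|dt/d\theta|\le e^L/\gamma$ on the support, the Lipschitz bound of the lemma holds.

**Step 3: a stopping time.** Denote

$$Z_k=z_k(t_1),\quad X_k=Y_k-Z_k,\quad B_k=\max_Jb_k,\quad Y_*=\Lambda\sqrt\gamma,\quad k_0=\lceil\tau_0/\gamma\rceil.$$

Note that $X_0=\sigma\gamma\ell/(20\pi)$. Let $\tau_1$ be a constant, also to be fixed in Step 4. Let $K\ge1$ be the first $k$ for which one of the following fails:

- (a) $X_k\le\gamma^{-1/20}$;
- (b) $\sum_{l\le k}B_l\le1/40$;
- (c) $\sum_{l\le k}\nu_l(\nu_l+Y_l)\le\gamma^{1/10}$;
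- (d) $D_k\le e^N$;
- (e) $k\le\tau_1/\gamma$.

By (c), (d) and Eq. (12), $\sum_{k<K}\|e_k\|=o(1)$. On the outer interval, $b_k/\gamma$ therefore follows the Euler scheme for Eq. (13), with total perturbation $o(1)$, over a bounded time. By the discrete Gronwall inequality, it stays uniformly within $o(1)$ of $u(k\gamma,\cdot)$. Thus, for $k\le K$,

$$\nu_k\le B_k+O(\gamma),\qquad Z_k\le3Y_*,\qquad Z_k\ge Y_*\ \text{ if }k\ge k_0.\tag{15}$$

On $J$, write $b_{k+1}=b_k(1+2\gamma+z_k^2)(1+\vartheta_k)$. Then $\sum_{k<K}\max_J|\vartheta_k|\le1/10$. Since $\partial_tz_k=b_k/\pi$, we have the exact identity

$$\frac1\pi\int_Jb_k(1+2\gamma+z_k^2)=\rho_kX_k,\qquad\rho_k=1+2\gamma+\tfrac13(Y_k^2+Y_kZ_k+Z_k^2).$$

Define

$$\Pi_k(t)=\prod_{l<k}(1+2\gamma+z_l(t)^2),\qquad\hat X_k=X_0\prod_{l<k}\rho_l.$$

It follows that, for $k\le K$,

$$\tfrac12b_0\Pi_k\le b_k\le2b_0\Pi_k\ \text{ on }J,\qquad\tfrac12\hat X_k\le X_k\le2\hat X_k.\tag{16}$$

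As long as $\hat X_k\le Y_*$, we have $Y_k\le5Y_*$, and hence $\rho_k\le1+(2+25\Lambda^2)\gamma$. By Eq. (14), $\hat X_k\le\sqrt\gamma/[\Lambda(\tau_0+1)]$ for $k\le\min(k_0,K)$.

For $k_0\le k<K$, Eqs. (15) and (16) give $\rho_k\ge1+(Y_*+\hat X_k)^2/12$. So for every $w>0$,

$$\#\{k_0\le k\le K:\ w\le\hat X_k<2w\}\le1+\frac{12}{(Y_*+w)^2}.\tag{17}$$

Summing over dyadic values of $w$, and adding the indices below $k_0$, we get

$$\sum_{k\le K,\ \hat X_k\le Y_*}\hat X_k\le\frac C{Y_*}.\tag{18}$$

We next bound $B_k$. If $\hat X_l\le Y_*$, then

$$1+2\gamma+Y_l^2\le\rho_l(1+X_lY_l)\le\rho_l(1+10Y_*\hat X_l).$$

For the other indices, we use $1+2\gamma+Y_l^2\le\rho_l^3$. Together with Eq. (18), these bounds give

$$\Pi_k(t)\le C\,\frac{\hat X_k}{X_0}\max(1,\hat X_k/Y_*)^2.$$

By Eq. (16), therefore,

$$b_k(t)\le Cv^3\,\frac{\hat X_k}\ell\max(1,\hat X_k/Y_*)^2\quad\text{on }J.$$

On the other hand, $\Pi_k$ is nondecreasing in $t$, and $\int_t^{t_1+\ell}b_0\ge\ell v\,b_0(t)/4$. So Eq. (16) also gives $\pi X_k\ge\ell v\,b_k(t)/16$, that is, $b_k(t)\le C\hat X_k/(\ell v)$. The geometric mean of the two bounds, with weights $1/4$ and $3/4$, eliminates $v$:

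$$B_k\le C\,\frac{\hat X_k}\ell\max(1,\hat X_k/Y_*)^{1/2},\qquad k\le K.\tag{19}$$

**Step 4: condition (a) must fail at $K$.** First consider (d). By (a) at $K-1$, we have $\hat X_K=O(\gamma^{-3/20})$. Hence

$$\sum_{k<K}\ln(1+Y_k^2)\le3\ln(\hat X_K/X_0)=O(\ln(1/\gamma)).\tag{20}$$

Also $\sum_{k<K}\nu_k=O(1)$ by (b), (e) and Eq. (15), and $\sum_{k<K}N^2\nu_k^2=o(1)$ by (c). Equations (10) and (11) now give $D_k\le\gamma^{-O(1)}$ for all $k\le K$. So (d) holds at $K$.

Suppose that (a) also holds at $K$, so that $X_0\le\hat X_k\le2\gamma^{-1/20}$ for $k\le K$. Summing Eq. (17) over dyadic $w$ gives

$$K\le k_0+C\,\frac{1+\ln(Y_*/X_0)}{Y_*^2}+C\ln\frac1\gamma.$$

The ratio $Y_*/X_0$ is independent of $\gamma$ and $\tau_1$. So (e) holds at $K$ for a suitable choice of $\tau_1$.

Equations (17)–(19) give

$$\sum_{k\le K}B_k\le\frac C{\ell Y_*}+O(\gamma^{1/4-3/40})=\frac C{\eta\Lambda}+o(1).$$

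Here $C$ is absolute, so we can fix $\Lambda$ in terms of $\eta$ so that (b) holds at $K$.

Finally, consider (c). The indices with $\hat X_k\le Y_*$ number $O(1/\gamma)$, and each contributes $O(\gamma^{3/2})$. For the others, Eqs. (15) and (19) give $\nu_k=O(\gamma^{1/4}\hat X_k^{3/2})$ and $\nu_k+Y_k=O(\hat X_k)$. By Eq. (17), they contribute

$$O\Big(\gamma^{1/4}\sum_w(w^{5/2}+w^{1/2})\Big)=O(\gamma^{1/8}),$$

where $w\le2\gamma^{-1/20}$ runs over dyadic values. So (c) holds at $K$.

All five conditions would then hold at $K$, contrary to its definition. Hence $Y_K\ge X_K>\gamma^{-1/20}$.

**Step 5: the last iterations.** We have $\|b_k\|\le D_k$ and $Y_k\le L\|b_k\|$. By Eqs. (10) and (11), the bounds $D_k,\|b_k\|,\|\tilde b_k\|\le\gamma^{-O(1)}$ therefore extend to all $k\le K+3$. This gives assertion 2 for these $k$, since $\|db_k/d\theta\|_2\le(e^L/\gamma)^{1/2}D_k$.

Suppose that $\|b_k\|<3$ for $k=K,\dots,K+3$. If $Y_k\ge\gamma^{-1/20}$, then Eq. (11) gives $|\tilde b_k|\ge Y_k/4$ wherever $z_k\ge Y_k/2$. This region carries half of the integral of $b_k$, so $Y_{k+1}\ge Y_k^3/32$. Three iterations make $Y_{K+3}$ at least a constant times $\gamma^{-27/20}$, whereas $Y_{K+3}\le L$. This contradiction proves assertion 1 for some $K^*\le K+3$.

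By Eqs. (11) and (20) and condition (c),

$$\sum_{k<K}\ln\Gamma_k=O\big(\ln(1/\gamma)+LN\gamma^{1/10}\big)=o(L).$$

At most three further terms, each $O(\ln(1/\gamma))$, remain. This proves assertion 3. ∎

**Passage to analytic symbols.** On complex functions in $H^1$ of the circle, use the submultiplicative norm

$$\|f\|_*=\|f\|+e^{-3L}\|df/d\theta\|_2.$$

Splitting the conjugation integral at distance $e^{-6L}$ shows that $\|\tilde f\|_*\le CL\|f\|_*$. By assertion 2, $\|b_k\|_*\le\nu_k$ and $\|\tilde b_k\|_*\le\|\tilde b_k\|+\gamma$.

Equation (6) defines $\mathcal S$ as a cubic polynomial on this algebra. Expanding it at $b_k$ gives, for $\|f\|_*\le1$,

$$\|\mathcal S(b_k+f)-b_{k+1}\|_*\le\Gamma_k^C\|f\|_*+\gamma^{-O(1)}\|f\|_*^2.$$

By assertion 3, an initial error of at most $e^{-\eta L/2}$ stays below $e^{-\eta L/4}$ for all $k\le K^*$.

Let $p_0$ be the Fejér mean of $b_0$ of degree $\lceil e^{(1+\eta)L}\rceil$, so that $0\le p_0\le\gamma/4$. Put $s_0=e^{-(1+2\eta)L}$. The Fejér error bound and Bernstein's inequality give

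$$\|p_0(\cdot+is)-b_0\|_*\le e^{-\eta L/2}\qquad\text{for }|s|\le s_0.$$

The map $\mathcal S$ preserves trigonometric polynomials and commutes with their complex translations. Thus the polynomials $p_k=\mathcal S^k(p_0)$ satisfy $\|p_k(\cdot+is)-b_k\|\le e^{-\eta L/4}$ for $k\le K^*$. By Cauchy's estimates,

$$|\hat p_k(j)|\le\gamma^{-O(1)}e^{-s_0|j|},\qquad\mathrm{Lip}(p_k)\le\gamma^{-O(1)}/s_0,\qquad\|p_{K^*}\|\ge3-o(1).\tag{21}$$

**Passage to finite matrices.** Let $r=\lceil e^{(1+3\eta)L}\rceil$, and run Eq. (5) from $A_0=T_r(p_0)$. We claim that $\|A_k\|>5/2$ for some $k\le K^*$. Assume the contrary.

Let $f_k$ be the symbol of $F$ associated with $p_k$. Write $T_k=T_r(p_k)$, $\Phi_k=T_r(f_k)$ and $\Delta_k=A_k-T_k$. The defect $R_k=T_{k+1}-\Phi_k^*T_k\Phi_k$ has the entries

$$(R_k)_{ij}=\sum_{\substack{i'\le i,\ j'\le j\\ \min(i',j')\le0}}\overline{\hat f_k(i-i')}\;\hat p_k(j'-i')\;\hat f_k(j-j').$$

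In every term, $|j'-i'|+|j-j'|\ge j$. The coefficients of $f_k$ obey the same bound as those of $p_k$, so Eq. (21) gives $|(R_k)_{ij}|\le e^{CL}e^{-s_0j/2}$.

Let $\Omega=\mathrm{diag}(e^{s_0j/2})$. Then $\|R_k\Omega\|_F$, $\|\Omega^{-1}T_k\Omega\|$ and $\|\Omega^{-1}\Phi_k\Omega\|$ are all at most $e^{CL}$. So is $\|F_k\|$, because $\|A_k\|\le5/2$. Furthermore, $F_k-\Phi_k=-2\,\mathrm{upper}\,\Delta_k$, and

$$\Delta_{k+1}=F_k^*A_k(F_k-\Phi_k)+F_k^*\Delta_k\Phi_k+(F_k-\Phi_k)^*T_k\Phi_k-R_k.$$

The matrix $\Delta_k$ is Hermitian. Upper and lower truncation commute with right multiplication by $\Omega$, and they contract the Frobenius norm. Hence

$$\|\Delta_{k+1}\Omega\|_F\le e^{CL}\big(\|\Delta_k\Omega\|_F+1\big),\qquad\|\Delta_{K^*}\Omega\|_F\le e^{O(L/\gamma)}.$$

For $j>r/2$, the weights in $\Omega$ are at least $\exp(e^{\eta L}/4)$. So the block of $\Delta_{K^*}$ with both indices above $r/2$ has norm $o(1)$. By Eqs. (7) and (21), the same block of $T_{K^*}$ has norm at least $3-o(1)$. Thus $\|A_{K^*}\|>5/2$, a contradiction, and the claim follows.

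Choose $\eta$ so small that $\ln(2r)\le(1+\varepsilon)x_c/\sqrt\gamma$ for small $\gamma$. Then $2r\le m$. Let the first $2r$ columns of $W$ have as their Gram matrix the real form of $2A_0/\gamma$, and let the other columns vanish. Then $\|W\|^2\le1/2$, and the orbit of $W$ diverges by the claim and Lemma 1(a). Lemma 1(c) completes the proof. ∎

### Proof of Theorem 3

Part (b) was proved in Example 1. For (a), let $P_j$ project onto the first $j$ coordinates, put $\kappa=\lceil\log_2m\rceil$, and define

$$|||X|||=\|X\|+\kappa\max_j\|P_jX-XP_j\|.$$

The second term measures off-diagonal corners, as in Arveson's distance formula [3]. This norm is submultiplicative and invariant under transposition, and $|||X|||\le(1+\kappa)\|X\|$.

The usual dyadic splitting writes the strictly upper part of $X$ as a sum of $\kappa$ matrices. Each is a direct sum of submatrices of corners $P_jX(I-P_j)$. Therefore $\|\mathrm{upper}\,X\|\le|||X|||$. The upper corners of $X$ and $\mathrm{upper}\,X$ agree, so

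$$|||\mathrm{upper}\,X|||\le2\,|||X|||.$$

For $Z=I-W^TW$ and $U=\mathrm{upper}\,Z$, one step gives

$$Z'=Z-\gamma(Z+\mathrm{diag}\,Z)+\gamma(U^TZ+ZU)-\gamma^2U^T(I-Z)U.$$

Let $\psi(Z)=|||Z-\mathrm{diag}\,Z|||+\|\mathrm{diag}\,Z\|$, which lies between $|||Z|||$ and $3|||Z|||$. For $\psi(Z)\le1$, we obtain

$$\psi(Z')\le\max(1-\gamma,|1-2\gamma|)\,\psi(Z)+C\psi(Z)^2,$$

where $C$ is absolute. Hence $Z_k\to0$ whenever $3(1+\kappa)\|Z_0\|$ is below a constant depending only on $\gamma$.

Along such an orbit, each $F$ has a positive diagonal. So $W_k=QR_k$ as in the proof of Theorem 1, and $R_k^TR_k\to I$. Continuity of the Cholesky factor gives $R_k\to I$. ∎
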